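\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\dif}{\mathrm d}
\newcommand{\me}{\mathrm e}

\begin{document}

\begin{center}
{\Large Bisection Assisted Metropolis Sampling:\\[.05in]
Exact Invariance with Square-Root Acceleration\\[.05in]
on Smooth Log-Concave Targets from a Warm Start}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

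\paragraph{Abstract.}
Irreversible Metropolis algorithms, such as Hamiltonian assisted Metropolis sampling, leave the target exactly invariant.
However, they negate the momentum at each rejection, so that momentum is fully effective only if rejections are very rare.
We propose bisection assisted Metropolis sampling (BAMS).
An auxiliary index, drawn by $k$ steps of bisection, concentrates the Metropolis error of a proposal on a fraction $2^{-k}$ of a path, where one reflection nearly cancels it.
The resulting algorithms satisfy generalized detailed balance for every smooth target, and each iteration uses at most $O(k)$ evaluations.
Consider a smooth, strongly log-concave target in dimension $d$ with condition number $\kappa$, and a warm start.
We prove that the first-order algorithm mixes in $\tilde O(\kappa^{1/2}d^{1/4})$ evaluations of the potential and its gradient, with no bound on third derivatives.
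This is the square root of the minimax cost of the Metropolis-adjusted Langevin algorithm.
To our knowledge, it was previously attained only by samplers whose implementations are not exactly invariant.
If the Hessian is also Lipschitz in Frobenius norm, with associated condition number $\kappa_H$, then a second algorithm using Hessian-vector products needs $\tilde O(\kappa^{1/2}+\kappa_H^{1/2}d^{1/6})$ evaluations.
Under the same assumption, this improves on the bounds of order $d^{1/4}$ for Hamiltonian Monte Carlo and $d^{1/5}$ for rejection sampling of Langevin paths.

\section{Introduction}

Consider sampling from a density $\mu(x)\propto\exp\{-U(x)\}$ on $\mathbb R^d$ by Markov chain Monte Carlo.
Two features are especially valued in a sampler.
One is exact invariance: the target is stationary whatever the tuning parameters, and whether or not the assumptions of any analysis hold.
This is usually obtained from a Metropolis step.
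The other is momentum.
For log-concave targets, underdamped Langevin dynamics relaxes in the square root of the time needed by overdamped dynamics (Cao et al., 2023).

The two features interfere with each other.
In guided Monte Carlo (Horowitz, 1991) and Hamiltonian assisted Metropolis sampling (HAMS; Song and Tan, 2020), a rejection negates the momentum.
If the chain is to move persistently for $N$ iterations, the rejection rate should be of order $1/N$, and this calls for small steps.
Song and Tan (2020) responded by designing HAMS to be rejection-free when the target is standard normal.
They asked for a quantitative analysis of the benefit of this property, and for further algorithms based on generalized detailed balance.
Behind both requests lies a more basic question.
Can an exactly invariant sampler be made essentially rejection-free on a broad class of non-normal targets, without giving up large steps, and does it then achieve the full square-root acceleration?

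We answer this question affirmatively for smooth log-concave targets and a warm start. There are three contributions.

First, we propose bisection assisted Metropolis sampling (BAMS) and two specific algorithms, BAMS-1 and BAMS-2.
Both satisfy generalized detailed balance for every smooth target and every choice of the tuning parameters (Proposition~\ref{prop:gdb}).
With a bisection depth $k$, an iteration of BAMS-1 uses at most three gradients and $2k+4$ values of $U$.
An iteration of BAMS-2 uses $O(k)$ values, gradients and Hessian-vector products.

Second, suppose that $U$ is convex with a bounded Hessian, and for BAMS-2 that the Hessian is Lipschitz in Frobenius norm.
We show that the stationary rejection rate is $O\{(d+k)2^{-k}\}$ (Theorem~\ref{thm:reject}).
Up to powers of $k$, the step size can be of order $d^{-1/4}$ for BAMS-1 and $d^{-1/6}$ for BAMS-2.
Hence the rejection rate decreases exponentially in the work per iteration.

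Third, we prove accelerated mixing under the same assumptions (Theorem~\ref{thm:mix} and Corollary~\ref{cor:cost}).
Let $\kappa$ and $\kappa_H$ be the condition numbers defined in Section~\ref{sec:theory}.
From a warm start, the numbers of evaluations are at most
\[
\tilde O(\kappa^{1/2}d^{1/4})\ \text{ for BAMS-1},\qquad
\tilde O(\kappa^{1/2}+\kappa_H^{1/2}d^{1/6})\ \text{ for BAMS-2}.
\]
We know of no earlier bound of either order for an exactly invariant chain whose cost per iteration is bounded by a polylogarithm.
The second bound also addresses the request for a quantitative analysis.
Apart from logarithms, the dimension enters only through $\kappa_H$, which is zero for normal targets.

The main new idea is the auxiliary index.
The error that causes a rejection is a nonlinear function of the whole move, and there is no evident small change of the move that reverses its sign.
We choose the distribution of the index so that, on the enlarged space, the error becomes the increment of a function over one very short arc of a path.
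This increment is almost linear in the velocity on that arc.
Its sign is therefore reversed by reflecting one component of the velocity, and the other $d-1$ components can be kept.

\vspace{.1in}\textbf{Notation.}
The Euclidean norm is $|\cdot|$.
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and inequalities are in the positive semi-definite order.
For random quantities, $\|\cdot\|_q$ is the $L^q$ norm.
We write $[t]_+=\max(t,0)$.
The letter $C$ denotes a universal constant whose value may change between occurrences.
The symbol $\tilde O$ hides powers of logarithms of $d$, the condition numbers, the warmness of the start and the inverse accuracy.

\section{Related methods}\label{sec:review}

Samplers with momentum use the augmented density
\begin{equation}\label{eq:aug}
\mu(x,u)\propto\exp\{-U(x)-|u|^2/2\}.
\end{equation}
A transition from $(x_0,u_0)$ to $(x_1,u_1)$ satisfies \emph{generalized detailed balance} if, when $(x_0,u_0)$ has density (\ref{eq:aug}), the vectors $(x_0,u_0,x_1,u_1)$ and $(x_1,-u_1,x_0,-u_0)$ have the same distribution.
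This implies that (\ref{eq:aug}) is stationary.
HAMS has this property, and sets $(x_1,u_1)=(x_0,-u_0)$ upon rejection.

The cost of such negations was computed for normal targets by Kennedy and Pendleton (2001).
One remedy is to retain the uniform variable of the Metropolis test between iterations (Neal, 2020).
Bou-Rabee (2026a) proved square-root dependence on $\kappa$ for this remedy when the Hessian is Lipschitz.
See also Bou-Rabee (2026b) and Oberd\"orster (2026) for accelerated bounds on Metropolis-adjusted schemes.

Another remedy is to reflect the velocity in a gradient direction.
The discrete bouncy particle sampler does so after a rejection (Vanetti et al., 2017; Sherlock and Thiery, 2022), using delayed rejection (Tierney and Mira, 1999).
The reflection compensates the linear part of the error, and the remainder is reduced by shortening the step.

Our proposals come from an auxiliary variable $y\mid x\sim\cN(x,\sigma^2I)$, as in Titsias and Papaspiliopoulos (2018) and the proximal sampler (Lee et al., 2021).
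Song and Tan (2020, Supplement Section I) derived their proposals by combining such a variable with a normal approximation and over-relaxation (Adler, 1981).

The closest work is the proximal bouncy particle sampler (Chen et al., 2026a) and reflected proximal dynamics (Yuan et al., 2026).
These methods reflect $y$ about $x$ and then move $x$ along an oscillator path, with the gradient frozen at a random reference point.
Events of a Poisson process correct for the rest of the force, as in Bierkens et al.\ (2020).
We borrow from them the reflection of $y$, the half turn and the random reference point.
Their ideal chains are exactly invariant, but their cost bounds concern implementations with approximate conditional draws and capped event rates.

Table~\ref{tab} lists bounds for strongly log-concave targets.
If exact invariance is not required, quite different constructions are available (e.g., Chen et al., 2026b).
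For $\kappa=2$ and fixed accuracy, even a subpolynomial number of queries in $d$ suffices (OpenAI, 2026).
We make no claim about query complexity in that unrestricted sense.

\begin{table}[h]
\centering\footnotesize
\caption{Numbers of evaluations from a warm start, up to logarithms.
The column ``Hessian'' gives the norm in which the Hessian is assumed Lipschitz, with constant $L_H$.
The column ``Exact'' indicates whether the implemented chain is exactly invariant.
The notation is that of Section~\ref{sec:theory}.\label{tab}}
\vspace{.05in}
\begin{tabular}{|llll|}
\hline
Method & Cost & Hessian & Exact\\ \hline
Metropolis-adjusted Langevin (Wu et al., 2022) & $\kappa d^{1/2}$, minimax & none & yes\\
Hamiltonian Monte Carlo (Chen and Gatmiry, 2023) & $(\kappa+\kappa_H)d^{1/4}$ & Frobenius & yes\\
Persistent uniform (Bou-Rabee, 2026a) & $(\kappa d)^{1/2}+L_H^{1/2}(d/\alpha)^{3/4}$ & operator & yes\\
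Langevin paths (Chen et al., 2026c) & $\kappa^{2/3}d^{1/3}$ & none & no\\
Langevin paths (Chen et al., 2026c) & $\kappa^{1/2}+\kappa_H^{3/5}d^{1/5}+\cdots$ & Frobenius & no\\
Chen et al.\ (2026a), Yuan et al.\ (2026) & $\kappa^{1/2}d^{1/4}$ & none & no\\ \hline
BAMS-1 & $\kappa^{1/2}d^{1/4}$ & none & yes\\
BAMS-2 & $\kappa^{1/2}+\kappa_H^{1/2}d^{1/6}$ & Frobenius & yes\\ \hline
\end{tabular}
\end{table}

\section{Proposed methods}\label{sec:methods}

We first construct a proposal, then introduce the auxiliary index and the reflection, and finally specify two algorithms and their refreshment.
In this section, $U$ is any twice continuously differentiable function such that $\me^{-U}$ is integrable.
The tuning parameters are a half step size $\sigma>0$ and an integer depth $k\ge1$.
We write $n=2^k$.

\subsection{Construction of proposals}

Given $(x_0,u_0)$, let $y=x_0+\sigma u_0$.
Under (\ref{eq:aug}), the conditional density of $x_0$ given $y$ is
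\[
\nu_y(x)\propto\exp\{-U(x)-|x-y|^2/(2\sigma^2)\}.
\]
An iteration moves $x_0$ to $x_1$ reversibly with respect to $\nu_y$, and then sets $u_1=(x_1-y)/\sigma$.
If $x_1=x_0$, then $u_1=-u_0$, as for a rejection in HAMS.
If $\nu_y$ were normal with mean $m$, the over-relaxed move $x_1=2m-x_0$ would never need to be rejected.

We therefore approximate $\nu_y$ by a normal density.
A \emph{frame} consists of an anchor $\tilde x\in\mathbb R^d$ and a symmetric matrix $H$.
It is generated from $y$ and fresh randomness, with no other use of $x_0$.
A frame determines
\begin{align}
&S=\sum_{i=0}^{2k}\binom{-1/2}{i}(\sigma^2H)^i,\qquad
m=\tilde x-S^2\{\tilde x-y+\sigma^2\nabla U(\tilde x)\},\qquad
\gamma=\cN(m,\sigma^2S^2),\label{eq:frame}\\
&\varphi(x)=U(x)-\nabla U(\tilde x)^\T x-\tfrac12(x-\tilde x)^\T H(x-\tilde x).\label{eq:phi}
\end{align}
The matrix $S$ is a Taylor polynomial for $(I+\sigma^2H)^{-1/2}$, so it can be applied using only products with $H$.
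It is always positive definite.
The distribution $\gamma$ is our normal approximation, and $\varphi$ is the part of $U$ left out by the quadratic model.

For $H=0$ we have $S=I$ and $m=y-\sigma^2\nabla U(\tilde x)$.
With $\epsilon=2\sigma$, the proposal $x^*=2m-x_0$ then gives
\[
x^*=x_0+\epsilon u_0-\frac{\epsilon^2}{2}\nabla U(\tilde x),\qquad u^*=u_0-\epsilon\nabla U(\tilde x).
\]
This is a leapfrog step with the gradient evaluated at the anchor.

\subsection{Localizing the error by bisection}

Write $x=x_0$ and draw $w\sim\cN(0,I)$.
As in Murray et al.\ (2010), we use an ellipse, here to join $x$ to $2m-x$:
\[
x_\theta=m+(x-m)\cos\theta+\sigma Sw\sin\theta,\qquad 0\le\theta\le\pi .
\]
Let $\rho_i=\exp\{-\varphi(x_{i\pi/n})\}$ for $0\le i\le n$, and $\bar\rho=(\rho_0+\rho_n)/2$.
For $0\le i<l\le n$, define
\begin{equation}\label{eq:weights}
b(i,l)=\frac{l-i}{n}\,\bar\rho-\frac{\rho_l-\rho_i}{2},\qquad
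b^+(i,l)=\max\Big\{b(i,l),\ \frac{l-i}{2n}\,\bar\rho\Big\}.
\end{equation}
The weights $b$ are additive over adjacent intervals, and $b(0,n)=\rho_0$.

\vspace{.05in}\textit{Bisection.}
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item Start from $(i,l)=(0,n)$.
\item Repeat $k$ times: with $i'=(i+l)/2$, replace $(i,l)$ by $(i,i')$ or $(i',l)$, with probabilities proportional to $b^+(i,i')$ and $b^+(i',l)$.
\item Return $j=l$, together with the product $p(j\mid x,w)$ of the $k$ probabilities used.
\end{itemize}
Only $k+2$ of the values $\rho_i$ are computed.
Write $\omega=(x,w,j)$, and define
\[
\cF\omega=(2m-x,\ w,\ n+1-j),\qquad W(\omega)=\me^{-\varphi(x)}p(j\mid x,w).
\]
The path of $\cF\omega$ is that of $\omega$ traversed backward, and its index marks the same arc.
Hence $W(\cF\omega)$ can be computed from the same $k+2$ values.

\begin{lem}\label{lem:local}
Suppose that $|\rho_i-\rho_{i-1}|\le\bar\rho/n$ for $i=1,\ldots,n$. Then for every $j$,
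\[
W(\omega)=\frac{\bar\rho}{n}-\frac{\rho_j-\rho_{j-1}}2,\qquad
W(\cF\omega)=\frac{\bar\rho}{n}+\frac{\rho_j-\rho_{j-1}}2 .
\]
\end{lem}

Without the index, the imbalance between the forward and backward moves is $\rho_0-\rho_n$.
With the index, it is $W(\omega)-W(\cF\omega)=\rho_{j-1}-\rho_j$, which involves only an arc of angle $\pi/n$.
The total imbalance has not become smaller, but it now has a form that can be cancelled.

\subsection{BAMS: a class of generalized reversible algorithms}

Let $\tau_j=(j-\frac12)\pi/n$ be the middle of the selected arc, and let $\dot x_\theta=\dif x_\theta/\dif\theta$. Define
\begin{equation}\label{eq:bounce}
\cB\omega=\big(x+\sigma\lambda\sin(\tau_j)S^2g,\ \ w-\lambda\cos(\tau_j)Sg,\ \ j\big),\qquad
g=\nabla\varphi(x_{\tau_j}),\quad \lambda=\frac{2g^\T\dot x_{\tau_j}}{\sigma|Sg|^2},
\end{equation}
with $\lambda=0$ if $g=0$.
The path of $\cB\omega$ passes through the same point at $\tau_j$, with the derivative of $\varphi$ along the path negated.
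By Lemma~\ref{lem:local}, the excess of the forward move on one path is then almost equal to its deficit on the other.
Delayed rejection transfers the excess.
The joint density of $\omega$, given $y$ and the frame, is proportional to
\[
\Pi(\omega)=\exp\{-U(x)-|x-y|^2/(2\sigma^2)-|w|^2/2\}\,p(j\mid x,w).
\]

\vspace{.05in}\noindent\textbf{Algorithm 1: one iteration of BAMS}, from $(x_0,u_0)$.
\begin{enumerate}\addtolength{\itemsep}{-.05in}
\item Set $y=x_0+\sigma u_0$ and generate a frame. Draw $w\sim\cN(0,I)$, draw $j$ by bisection, and set $\omega=(x_0,w,j)$.
\item (\emph{Accept}) With probability $\min\{1,\Pi(\cF\omega)/\Pi(\omega)\}$, let $x_1$ be the position in $\cF\omega$.
\item (\emph{Reflect}) Otherwise, let $x_1$ be the position in $\cF\cB\omega$ with probability
\[
\min\left\{1,\ \frac{[\Pi(\cF\cB\omega)-\Pi(\cB\omega)]_+}{\Pi(\omega)-\Pi(\cF\omega)}\right\}.
\]
\item (\emph{Reject}) Otherwise, let $x_1=x_0$.
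\item Set $u_1=(x_1-y)/\sigma$.
\end{enumerate}

\begin{prop}\label{prop:gdb}
For any $\sigma>0$, $k\ge1$ and rule for generating frames, Algorithm 1 satisfies generalized detailed balance.
In particular, it leaves (\ref{eq:aug}) invariant.
\end{prop}

The condition of Lemma~\ref{lem:local} is not needed here. It affects only efficiency.

\subsection{BAMS-1 and BAMS-2}

It remains to choose the frame.
In high dimensions, the gradient at the center of $\nu_y$ may differ systematically from the gradient at typical points.
Reflections would then favor one direction and slow the motion along it.
To avoid this, we draw the anchor from a preliminary approximation to $\nu_y$.

\vspace{.1in}\textbf{BAMS-1.}
Let $\gamma_0$ be the normal distribution (\ref{eq:frame}) for the preliminary frame with anchor $o=y$ and matrix $0$.
That is, $\gamma_0=\cN(y-\sigma^2\nabla U(y),\sigma^2I)$.
Draw $\tilde x\sim\gamma_0$ and set $H=0$.
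An iteration uses at most three gradients and $2k+4$ values of $U$.

\vspace{.1in}\textbf{BAMS-2.}
Let $o_0=y$, $o_{i+1}=y-\sigma^2\nabla U(o_i)$, and $o=o_k$.
Let $\gamma_0$ be the normal distribution (\ref{eq:frame}) for the preliminary frame with anchor $o$ and matrix $\nabla^2U(o)$.
Draw $\tilde x$ and $\hat x$ independently from $\gamma_0$, and set $H=\nabla^2U(\hat x)$.
An iteration uses at most $k+3$ gradients, $2k+4$ values of $U$, and $Ck$ Hessian-vector products.
No matrix is formed or inverted.

\subsection{Refreshment}

We group iterations into cycles, each starting from a new momentum.
A cycle is either a trajectory of random length or an attempt to redraw $x$ given $y$.
The second type of move controls rapidly oscillating functions in the analysis.

\vspace{.05in}\noindent\textbf{Algorithm 2: one cycle of BAMS}, from $x$, with maximal length $N$.
Draw $u\sim\cN(0,I)$, and perform one of the following moves, each with probability $1/2$.
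\begin{itemize}\addtolength{\itemsep}{-.05in}
\item (\emph{Trajectory}) Draw $t_1,t_2$ independently and uniformly from $\{0,\ldots,N\}$. Run $|t_1-t_2|$ iterations of Algorithm 1 from $(x,u)$, and return the final position.
\item (\emph{Redraw}) Set $y=x+\sigma u$, generate a frame, and draw $w\sim\cN(0,I)$. Compute
\[
\xi=(x-m)/\sigma-Sw,\qquad w'=w+S(I+\sigma^2H)\xi,\qquad x'=m+\sigma(Sw'-\xi).
\]
Return $x'$ with probability $\min[1,\nu_y(x')\me^{-|w'|^2/2}/\{\nu_y(x)\me^{-|w|^2/2}\}]$, and $x$ otherwise.
\end{itemize}
For BAMS-1, the redraw move is an independence Metropolis step with proposal $\gamma$.

\begin{prop}\label{prop:cycle}
For any $\sigma$, $k$ and $N$, both moves in Algorithm 2 are reversible with respect to $\mu(x)$.
\end{prop}

\section{Rejection rate and mixing time}\label{sec:theory}

We use the following assumptions, the second only for BAMS-2.
\begin{itemize}
\item[(A)] The potential $U$ is infinitely differentiable and $0\le\nabla^2U\le LI$.
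For some $0<\alpha\le L$, the Poincar\'e inequality $\Var_\mu(f)\le\alpha^{-1}\EE_\mu|\nabla f|^2$ holds.
\item[(B)] For all $x,x'$, it holds that $\|\nabla^2U(x)-\nabla^2U(x')\|_F\le L_H|x-x'|$.
\end{itemize}
The Poincar\'e inequality holds in particular if $\nabla^2U\ge\alpha I$.
Assumption (A) places no bound on derivatives beyond the second.
Define $\kappa=L/\alpha$ and $\kappa_H=L_H^{2/3}/\alpha$.
For a sufficiently small universal constant $c>0$, the step size is required to satisfy
\begin{equation}\label{eq:step}
\text{BAMS-1: }\ L\sigma^2k\sqrt{d+k}\le c;\qquad
\text{BAMS-2: }\ L\sigma^2\le c\ \text{ and }\ L_H\sigma^3k^2\sqrt{d+k}\le c.
\end{equation}

Our first result is an approximate rejection-free property for all such targets.

\begin{thm}\label{thm:reject}
Consider BAMS-1 under (A), or BAMS-2 under (A) and (B), and suppose that (\ref{eq:step}) holds.
If $(x_0,u_0)$ has density (\ref{eq:aug}), then Algorithm 1 rejects with probability at most $C(d+k)2^{-k}$.
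\end{thm}

A small rejection rate does not by itself give acceleration.
Many reflections may occur along a trajectory, and they could randomize the momentum.
The next result shows that they do no harm.

\begin{thm}\label{thm:mix}
Under the conditions of Theorem~\ref{thm:reject} on $U$ and $\sigma$, let $N=\lceil4/(\sigma\sqrt\alpha)\rceil$.
Suppose that the initial density satisfies $\mu_0\le B\mu$, and let $\mu_s$ be the density after $s$ cycles of Algorithm 2. Then
\[
\chi^2(\mu_s\|\mu)\le B^2\left\{\me^{-s/C}+\frac{C\kappa(d+k)^2}{L\sigma^2\,2^k}\right\}.
\]
\end{thm}

The second term is not a bias, because $\mu$ is exactly stationary.
It accounts for rare states from which the proof guarantees no progress.

\begin{cor}\label{cor:cost}
Let $0<\varepsilon<1/2$ and $\mu_0\le B\mu$.
Take $k=\lceil C\log\{(\kappa+\kappa_H)dB/\varepsilon\}\rceil$, where $\kappa_H$ is omitted for BAMS-1.
Take the largest $\sigma$ allowed by (\ref{eq:step}), and $N$ as in Theorem~\ref{thm:mix}.
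Then $\chi^2(\mu_s\|\mu)\le\varepsilon^2$ after $s=\lceil C\log(B/\varepsilon)\rceil$ cycles.
On every run, the total number of iterations and redraw moves is at most
\begin{align*}
&C\,\kappa^{1/2}k^{1/2}(d+k)^{1/4}\log(B/\varepsilon)&&\text{for BAMS-1 under (A)},\\
&C\,\{\kappa^{1/2}+\kappa_H^{1/2}k^{2/3}(d+k)^{1/6}\}\log(B/\varepsilon)&&\text{for BAMS-2 under (A) and (B)}.
\end{align*}
Each of these uses $O(k)$ evaluations.
\end{cor}

For BAMS-2, the term $\kappa_H^{1/2}d^{1/6}$ is the $5/6$ power of the term $\kappa_H^{3/5}d^{1/5}$ in Chen et al.\ (2026c), who use the same oracle and assumption (B).
The cost is $\tilde O(\kappa^{1/2})$ whenever $L_H\sqrt d\le L^{3/2}$.
This describes a neighborhood of the normal distributions on which the dimension has only a logarithmic effect.

The proofs are given in the Supplement.
That of Theorem~\ref{thm:mix} tests the chain against $u^\T\nabla\psi(x)$, where $\psi$ approximately solves a Poisson equation, and bounds $\psi$ by Bochner's identity.
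This idea comes from continuous-time hypocoercivity (Cao et al., 2023; Eberle and L\"orler, 2024).
The effect of reflections in a direction $a$ turns out to be controlled by $|\nabla^2U\,a|$, which the same identity bounds.
Thus reflections have little effect in the flat directions, where persistence is needed.
The outcome is a weak Poincar\'e inequality of the kind studied by Andrieu et al.\ (2022).

\section{Conclusion}

An exactly invariant Metropolis sampler can retain the full square-root benefit of momentum on smooth log-concave targets, from a warm start.
The additional work per iteration is logarithmic, and for BAMS-1 it consists of values of $U$ and two extra gradients.

Several questions remain.
Our bounds grow polynomially in $\log B$, so they do not give the same dimension dependence from a cold start.
We have not proved lower bounds or optimized the logarithmic factors, and we report no numerical experiments.
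Finally, the bisection weights (\ref{eq:weights}) use only a telescoping sum along a path whose points can be evaluated in any order.
They may therefore be useful in other generalized Metropolis--Hastings algorithms.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{.25in}\setlength{\itemindent}{-.25in}\setlength{\itemsep}{0pt}\setlength{\parsep}{2pt}}
\item Adler, S.~L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Physical Review D}, 23:2901--2904.
\item Andrieu, C., Lee, A., Power, S., and Wang, A.~Q. (2022). Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Annals of Statistics}, 50:3592--3618.
\item Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Bierkens, J., Grazzi, S., Kamatani, K., and Roberts, G.~O. (2020). The Boomerang sampler. \emph{International Conference on Machine Learning}.
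\item Bou-Rabee, N. (2026a). Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.
\item Bou-Rabee, N. (2026b). Breaking resonance: Square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.
\item Cao, Y., Lu, J., and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Archive for Rational Mechanics and Analysis}, 247:90.
\item Chen, F., Chewi, S., Lu, J., and Zhang, M.~S. (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint.
\item Chen, F., Chewi, S., Lu, J., and Zhang, M.~S. (2026b). Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
\item Chen, F., Chewi, S., Rakhlin, A., and Zhang, M.~S. (2026c). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
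\item Chen, Y. and Gatmiry, K. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
\item Eberle, A. and L\"orler, F. (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
\item Horowitz, A.~M. (1991). A generalized guided Monte Carlo algorithm. \emph{Physics Letters B}, 268:247--252.
\item Kennedy, A.~D. and Pendleton, B. (2001). Cost of the generalised hybrid Monte Carlo algorithm for free field theory. \emph{Nuclear Physics B}, 607:456--510.
\item Lee, Y.~T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{Conference on Learning Theory}.
\item Murray, I., Adams, R.~P., and MacKay, D.~J.~C. (2010). Elliptical slice sampling. \emph{Artificial Intelligence and Statistics}.
\item Neal, R.~M. (2020). Non-reversibly updating a uniform $[0,1]$ value for Metropolis accept/reject decisions. arXiv:2001.11950.
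\item Oberd\"orster, S. (2026). High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
\item OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
\item Sherlock, C. and Thiery, A.~H. (2022). A discrete bouncy particle sampler. \emph{Biometrika}, 109:335--349.
\item Song, Z. and Tan, Z. (2020). Hamiltonian assisted Metropolis sampling. arXiv:2005.08159.
\item Tierney, L. and Mira, A. (1999). Some adaptive Monte Carlo methods for Bayesian inference. \emph{Statistics in Medicine}, 18:2507--2515.
\item Titsias, M.~K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. \emph{Journal of the Royal Statistical Society B}, 80:749--767.
\item Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G., and Doucet, A. (2017). Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.
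\item Wu, K., Schmidler, S., and Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{Journal of Machine Learning Research}, 23(270).
\item Yuan, B., Guo, W., and Chen, Y. (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
\end{list}}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Validity of the algorithms}\label{sec:valid}

The polynomial $\sum_{i\le2k}\binom{-1/2}{i}t^i$ is positive for every real $t$.
For $t\le0$, its terms are nonnegative and the first is $1$.
For $t>0$, it exceeds $(1+t)^{-1/2}$, by the sign of the Lagrange remainder.
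Hence $S$ is positive definite, and we can introduce the coordinates
\[
v=S^{-1}(x-m)/\sigma,\quad z=(v,w),\quad
v_\theta=v\cos\theta+w\sin\theta,\quad w_\theta=-v\sin\theta+w\cos\theta .
\]
Then $x_\theta=m+\sigma Sv_\theta$ and $\dot x_\theta=\sigma Sw_\theta$.
Functions and distributions of $x$ are also regarded as functions and distributions of $v$.
Thus $\nabla_v\varphi=\sigma S\nabla\varphi$, and $\gamma$ becomes $\cN(0,I)$.

By (\ref{eq:bounce}), the map $\cB$ fixes $v_{\tau_j}$ and acts as
\begin{equation}\label{eq:reflect}
w_{\tau_j}\longmapsto w_{\tau_j}-2(e_j^\T w_{\tau_j})e_j,\qquad
e_j=\nabla_v\varphi(v_{\tau_j})/|\nabla_v\varphi(v_{\tau_j})|,
\end{equation}
where $e_j=0$ if the gradient vanishes. We write $\cB_jz$ for the image of $z$.

\subsection{Proof of Lemma~\ref{lem:local}}

The assumption gives $|\rho_l-\rho_i|\le(l-i)\bar\rho/n$, so that $b^+=b$ on every interval.
By additivity, the product of the $k$ probabilities telescopes to $b(j-1,j)/b(0,n)$.
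Because $b(0,n)=\rho_0$, we obtain $W(\omega)=b(j-1,j)$.
The path of $\cF\omega$ has values $\rho_n,\ldots,\rho_0$, and the same calculation gives the second formula.

\subsection{Proof of Propositions~\ref{prop:gdb} and \ref{prop:cycle}}

Fix $y$ and the frame.
In the coordinates $(v_{\tau_j},w_{\tau_j},j)$, the map $\cF$ sends a point to $(v_{\tau_j},-w_{\tau_j},n+1-j)$, and $\cB$ is given by (\ref{eq:reflect}).
Hence $\cF$ and $\cB$ are commuting involutions.
Both preserve $|z|$ and the product of Lebesgue and counting measures.

The probability flows from $\omega$ to $\cF\omega$ in step 2, and from $\omega$ to $\cF\cB\omega$ in step 3, are
\[
\min\{\Pi(\omega),\Pi(\cF\omega)\},\qquad
\min\{[\Pi(\omega)-\Pi(\cF\omega)]_+,\ [\Pi(\cF\cB\omega)-\Pi(\cB\omega)]_+\}.
\]
The first is unchanged when $\omega$ is replaced by $\cF\omega$, and the second when $\omega$ is replaced by $\cF\cB\omega$.
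The update of $\omega$ is therefore reversible with respect to $\Pi$.

Suppose that $(x_0,u_0)$ has density (\ref{eq:aug}).
The frame is independent of $x_0$ given $y$, so that $\omega$ has density proportional to $\Pi$ given $y$ and the frame.
Consequently $(y,x_0,x_1)$ and $(y,x_1,x_0)$ have the same distribution.
Because $u_0=(y-x_0)/\sigma$ and $u_1=(x_1-y)/\sigma$, this is generalized detailed balance.

It follows that the positions along a stationary trajectory form a time-reversible sequence, and hence the trajectory move is reversible.
In the redraw move, the map $(x,w)\mapsto(x',w')$ is affine and sends $\xi$ to $-\xi$.
It is therefore an involution, and preserves volume.
The stated probability is its Metropolis probability for the density $\nu_y\otimes\cN(0,I)$, which proves reversibility of that move.

\section{Accuracy of the normal approximation}

From now on, the conditions of Theorem~\ref{thm:reject} on $U$ and $\sigma$ are in force, and the chain is stationary.
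The algorithms commute with rescaling of $x$, so we take $L=1$. We may assume $\sigma\le1/2$.
Set $q=6k$, so that $\me^{-q/2}\le n^{-3}$.
Let $R=C_1\sqrt{d+k}$, where the universal constant $C_1\ge1$ is such that a standard normal vector in $\mathbb R^{2d}$ has norm above $R$ with probability at most $\me^{-q}$.
By enlarging $C$ in both theorems, we may assume that
\begin{equation}\label{eq:n-large}
n\ge C_2R^2
\end{equation}
for a large universal constant $C_2\ge100$. In particular, $q$ is large.

Write $\nu=\nu_y$, and let $\bar x=\bar x(y)$ be its mean.
The potential of $\nu$ has Hessian at least $\sigma^{-2}I$.
By the Bakry--\'Emery criterion and Gaussian concentration (Bakry et al., 2014),
\begin{equation}\label{eq:nu}
\Var_\nu(f)\le\sigma^2\EE_\nu|\nabla f|^2,\qquad \|x-\bar x\|_{L^q(\nu)}\le C\sigma R .
\end{equation}

Every frame that we use has $0\le H\le I$.
The series in (\ref{eq:frame}) is alternating, so that $(I+\sigma^2H)^{-1/2}\le S\le I$.
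Moreover, $S$ differs from the lower bound by at most $\sigma^{4k+2}\le\sigma^2n^{-4}$ in norm.
Define $H_*=\sigma^{-2}(S^{-2}-I)$. The matrices $S$, $H$ and $H_*$ commute, and
\begin{equation}\label{eq:Hstar}
0\le H_*\le H,\qquad \|H-H_*\|\le4n^{-4},\qquad 0\le I-S^2\le\sigma^2H .
\end{equation}
Let $\varphi_*$ be (\ref{eq:phi}) with $H_*$ in place of $H$.
Completing the square shows that the density ratio $\rho_*=\dif\nu/\dif\gamma$ is proportional to $\me^{-\varphi_*}$.
With $\Gamma=|\nabla_v\varphi|+|x-\tilde x|/n$, we have
\begin{equation}\label{eq:Gamma}
|\nabla_v\varphi_*|\le\Gamma,\qquad |\varphi_*-\varphi|\le2n^{-4}|x-\tilde x|^2,\qquad \|\nabla_v^2\varphi\|\le1 .
\end{equation}
In the coordinate $v$, both $\gamma$ and $\nu$ have Poincar\'e constant at most $2$.

\subsection{Two consequences of the Poincar\'e inequality}

The first lemma is standard.

\begin{lem}\label{lem:moment}
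Let $Q$ have Poincar\'e constant $K$, and let $G\in L^q(Q)$ be smooth and vector-valued, with $q\ge4$.
Then $\|G-\EE G\|_q\le q\sqrt K\,\big\|\|\nabla G\|_F\big\|_q$.
\end{lem}

\noindent\textit{Proof.}
Assume $\EE G=0$, and write $M=\big\|\|\nabla G\|_F\big\|_q$.
By the Poincar\'e and H\"older inequalities, $\Var(|G|^{q/2})\le K(q/2)^2M^2\|G\|_q^{q-2}$.
Also, $(\EE|G|^{q/2})^2\le\EE|G|^2\,\EE|G|^{q-2}\le KM^2\|G\|_q^{q-2}$.
Adding the two bounds gives $\|G\|_q^2\le K(1+q^2/4)M^2$. \hfill$\square$

\begin{lem}\label{lem:compare}
Let $Q$ and $Q'$ have Poincar\'e constants at most $2$, and let $\ell=\log(\dif Q'/\dif Q)$ be smooth and in $L^q(Q)$.
If $q\ge C$ and $\|\nabla\ell\|_{L^q(Q)}\le1/(40q)$, then
\[
Q(|\ell|>1/2)+Q'(|\ell|>1/2)\le C\me^{-q/2}.
\]
\end{lem}

\noindent\textit{Proof.}
Let $\tilde\ell=\ell-\EE_Q\ell$, and write $\dif Q'=Z\me^{\tilde\ell}\dif Q$.
Lemma~\ref{lem:moment} gives $\|\tilde\ell\|_{L^q(Q)}\le\sqrt2/40\le0.1/\me$, so that $Q(|\tilde\ell|>0.1)\le\me^{-q}$.
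Put $h=\min\{1,[10|\tilde\ell|-1]_+\}$. Then $Q'(h=0)\ge Z/2$, and
\[
Q'(h=0)\,Q'(h=1)\le\Var_{Q'}(h)\le200\,\me^{0.2}Z\,\EE_Q\big(|\nabla\ell|^2\one\{|\tilde\ell|>0.1\}\big)\le CZ\me^{-q/2}.
\]
Hence the set $\{|\tilde\ell|<0.2\}$ has probability at least $1-C\me^{-q/2}$ under both $Q$ and $Q'$.
Comparing these two probabilities gives $|\log Z|\le0.3$ for large $q$.
Therefore $|\ell|\le1/2$ on this set. \hfill$\square$

\subsection{Good frames}

For BAMS-1, let $\hat x$ be an unused second draw from $\gamma_0$, so that both algorithms can be treated together.

\begin{lem}\label{lem:frame}
There is an event $\cA$, determined by $(y,\tilde x,\hat x)$, with $\PP(\cA^c)\le Cn^{-3}$ and the following properties.
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(i)] Given $y$, the distribution of $(\tilde x,\hat x)$ restricted to $\cA$ is at most $4\,\nu\otimes\nu$.
\item[(ii)] On $\cA$, we have $\nu(\rho_*>2)\le Cn^{-3}$ and $\gamma\{\Gamma>1/(10q)\}\le Cn^{-3}$.
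\end{itemize}
\end{lem}

\noindent\textit{Proof.}
Let $\delta=\sigma^2R+\sigma R/n$ for BAMS-1, and $\delta=kL_H\sigma^3R+\sigma R/n$ for BAMS-2.
By (\ref{eq:n-large}), $R/n\le2^{-k/2}$.
Hence (\ref{eq:step}) makes $q\delta$ smaller than any prescribed universal constant, provided $c$ is small.

\emph{The gradient at $y$.}
For any vector $t$, we have $U(x-t)\le U(x)-t^\T\nabla U(x)+|t|^2/2$.
Exponentiating and integrating gives $\EE_\mu\exp(t^\T\nabla U)\le\exp(|t|^2/2)$.
Averaging over $t\sim\cN(0,I/2)$ yields $\EE_\mu\exp(|\nabla U|^2/4)\le2^{d/2}$.
Because $|\nabla U(y)|\le|\nabla U(x_0)|+\sigma|u_0|$, we have $|\nabla U(y)|\le CR$ except with probability $2\me^{-q}$.
Fix such a $y$.

\emph{The preliminary frame.}
In this paragraph, $m$, $S$, $\varphi$ and $\Gamma$ refer to the frame with anchor $o$, and $x=m+\sigma Sv$ has distribution $\gamma_0$.
We claim that $\|\Gamma\|_q\le C\delta$.
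For BAMS-1, $|m-o|\le C\sigma^2R$.
For BAMS-2, the iteration defining $o$ is a contraction with factor $\sigma^2$, so that
\[
|m-o|\le|o_k-o_{k+1}|\le\sigma^{2k+2}|\nabla U(y)|\le C\sigma^2R/n.
\]
In both cases $\|x-o\|_q\le C\sigma R$.
For BAMS-1, $|\nabla_v\varphi|\le\sigma|x-o|$, and the claim follows.

For BAMS-2, let $G(x)=\nabla U(x)-\nabla^2U(o)x$, so that $\nabla_v\varphi=\sigma S\{G(x)-G(o)\}$.
We split $G(x)-G(o)$ into three parts.
First, $|G(m)-G(o)|\le|m-o|$.
Second, $\|\nabla G(x)\|_F\le L_H|x-o|$, and Lemma~\ref{lem:moment} gives $\|G(x)-\EE G(x)\|_q\le CqL_H\sigma^2R$.
Third, for a unit vector $e$, Gaussian integration by parts gives
\[
e^\T\{\EE G(x)-G(m)\}=\sigma^2\int_0^1t\,\EE\,\mathrm{tr}\{S^2\,\partial_e\nabla^2U(m+t\sigma Sv)\}\,\dif t\le\sigma^2L_H\sqrt d ,
\]
because $\|\partial_e\nabla^2U\|_F\le L_H$ and $\|S^2\|_F\le\sqrt d$. The claim follows again.

By (\ref{eq:Gamma}) and Lemma~\ref{lem:compare} with $Q=\gamma_0$, the set where $\dif\nu/\dif\gamma_0<1/2$ has probability at most $Cn^{-3}$ under $\gamma_0$.
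Let $\cA_0$ be the event that $|\nabla U(y)|\le CR$ and neither $\tilde x$ nor $\hat x$ falls in this set.
Then $\PP(\cA_0^c)\le Cn^{-3}$, and (i) holds for $\cA_0$.

\emph{The final frame.}
Suppose for the moment that $x$, $\tilde x$ and $\hat x$ are independent draws from $\nu$.
Then $\|x-\tilde x\|_q\le C\sigma R$ by (\ref{eq:nu}).
For BAMS-1, $|\nabla_v\varphi|\le\sigma|x-\tilde x|$.
For BAMS-2, $|\nabla_v\varphi|\le\sigma|G(x)-G(\tilde x)|$, where now $G(x)=\nabla U(x)-\nabla^2U(\hat x)x$.
Applying Lemma~\ref{lem:moment} given $\hat x$, we find
\[
\|G(x)-G(\tilde x)\|_q\le2q\sigma L_H\|x-\hat x\|_q\le CqL_H\sigma^2R.
\]
In both cases the joint $L^q$ norm of $\Gamma$ is at most $C\delta\le1/(40\me q)$.
By Markov's inequality,
\begin{equation}\label{eq:Gq}
\|\Gamma\|_{L^q(\nu)}\le1/(40q),
\end{equation}
except for a set of $(\tilde x,\hat x)$ of probability at most $\me^{-q}$ under $\nu\otimes\nu$.

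Let $\cA$ be the intersection of $\cA_0$ with (\ref{eq:Gq}).
Then (i) holds, and $\PP(\cA_0\setminus\cA)\le4\me^{-q}$.
On $\cA$, Lemma~\ref{lem:compare} with $Q=\nu$ gives $\nu(\rho_*>2)+\gamma(\rho_*<1/2)\le Cn^{-3}$.
Finally, (\ref{eq:Gq}) gives $\nu\{\Gamma>1/(10q)\}\le4^{-q}$, and hence
$\gamma\{\Gamma>1/(10q)\}\le2\cdot4^{-q}+\gamma(\rho_*<1/2)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:reject}}

Fix $y$ and the frame. Call $z$ \emph{regular} if $|z|\le R$ and, for every $j$,
\[
\Gamma(v_{\tau_j})\le1,\qquad |\nabla_v\varphi(v_{\tau_j})^\T w_{\tau_j}|\le1/20 .
\]
Let $\cG_0$ be the event that $\cA$ holds and that $z,\cB_1z,\ldots,\cB_nz$ are all regular.

\begin{lem}\label{lem:regular}
We have $\PP(\cG_0^c)\le C/n$.
\end{lem}

\noindent\textit{Proof.}
Work on $\cA$, and first let $z$ be standard normal.
Each $(v_{\tau_j},w_{\tau_j})$ is then standard normal.
By Lemma~\ref{lem:frame}(ii), $\Gamma(v_{\tau_j})\le1/(10q)$ except with probability $Cn^{-3}$.
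In that case, the inner product exceeds $1/20$ in absolute value with conditional probability at most $2\exp(-q^2/8)\le Cn^{-3}$.
Thus $z$ is irregular with probability at most $Cn^{-2}$.
Each $\cB_j$ preserves the standard normal distribution, so that one of the $n+1$ points is irregular with probability at most $C/n$.

The actual distribution of $z$ has density $\rho_*(v)$ relative to the standard normal.
The corresponding probability is therefore at most $2C/n+\nu(\rho_*>2)$. \hfill$\square$

\begin{lem}\label{lem:step}
On $\cG_0$, the following statements hold given $y$, the frame and $z$.
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(i)] For every $j$, $\rho_*(v)\le2\rho_*(v_{\tau_j})$.
\item[(ii)] The probability of selecting $j$ and reflecting is at most $Cn^{-1}\{|\nabla_v\varphi(v_{\tau_j})^\T w_{\tau_j}|+R^2/n\}$.
\item[(iii)] The probability of rejecting is at most $CR^2/n$.
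\end{itemize}
\end{lem}

\noindent\textit{Proof.}
Consider any regular $z$.
Every $\theta\in[0,\pi]$ is within $\pi/(2n)$ of some $\tau_j$.
By (\ref{eq:n-large}) and (\ref{eq:Gamma}), along the whole path we have $|\nabla_v\varphi|\le2$ and $|x_\theta-\tilde x|\le2n$.
The latter gives $|\varphi_*-\varphi|\le8n^{-2}$. The former gives
\[
\Big|\frac{\dif^2}{\dif\theta^2}\varphi(v_\theta)\Big|=|w_\theta^\T\nabla_v^2\varphi\,w_\theta-\nabla_v\varphi^\T v_\theta|\le3R^2,\qquad
\Big|\frac{\dif}{\dif\theta}\varphi(v_\theta)\Big|\le\frac1{20}+\frac{3\pi R^2}{2n}\le\frac1{10}.
\]
Let $h(\theta)=\exp\{-\varphi(v_\theta)\}$.
Then $\max h\le\me^{\pi/10}\min h\le1.4\min h$, which proves (i).
Moreover, $n|\rho_j-\rho_{j-1}|\le(\pi/10)\max h\le\bar\rho$, so that Lemma~\ref{lem:local} applies.
Because $|h''|\le CR^2\rho_0$,
\begin{equation}\label{eq:increment}
\rho_j-\rho_{j-1}=(\pi/n)\,h'(\tau_j)+O(R^2\rho_0/n^2).
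\end{equation}

On $\cG_0$, the same conclusions hold for the path of $\cB_jz$.
By (\ref{eq:reflect}), that path has the same value of $h$ at $\tau_j$ and the opposite derivative.
In particular, $W\le C\rho_0/n$ at each of $\omega$, $\cF\omega$, $\cB\omega$ and $\cF\cB\omega$.
These four points have the same $|z|$.
Hence at each of them $\Pi=K\me^{\varphi-\varphi_*}W$, with a common constant $K$.
Define
\[
\Delta_j=\{\Pi(\omega)-\Pi(\cF\omega)\}/K,\qquad \Delta_j'=\{\Pi(\cF\cB\omega)-\Pi(\cB\omega)\}/K .
\]
By Lemma~\ref{lem:local} and (\ref{eq:increment}), both $\Delta_j$ and $\Delta_j'$ are equal to
\[
(\pi/n)\,h(\tau_j)\,\nabla_v\varphi(v_{\tau_j})^\T w_{\tau_j}+O(R^2\rho_0/n^2).
\]
The probability of selecting $j$ and reflecting, and that of selecting $j$ and rejecting, are
\[
\me^{\varphi_*(v)}\min\{[\Delta_j]_+,[\Delta_j']_+\},\qquad
\me^{\varphi_*(v)}\big[[\Delta_j]_+-[\Delta_j']_+\big]_+ .
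\]
Because $\me^{\varphi_*(v)}\le2/\rho_0$, the first expression gives (ii).
The second is at most $CR^2/n^2$, and summing over $j$ gives (iii). \hfill$\square$

\vspace{.1in}
Let $\cG$ be the event that $\cG_0$ holds and the iteration does not reject. The two lemmas give
\begin{equation}\label{eq:G}
\PP(\cG^c)\le CR^2/n ,
\end{equation}
which proves Theorem~\ref{thm:reject}.

\section{Proof of Theorem~\ref{thm:mix} and Corollary~\ref{cor:cost}}

We always have $\chi^2(\mu_s\|\mu)\le B^2$.
By enlarging $C$ in Theorem~\ref{thm:mix}, we may therefore assume, in addition to (\ref{eq:n-large}), that
\begin{equation}\label{eq:n-larger}
\kappa R^4/n\le\sigma^2 .
\end{equation}
Let $P_1$ and $P_2$ be the transition operators of the redraw and trajectory moves, and let $P=(P_1+P_2)/2$.
Write $\cE_i(f)=\langle f,(I-P_i)f\rangle$ and $\cE=(\cE_1+\cE_2)/2$, with the inner product of $L^2(\mu)$.
Our aim is to show that every bounded $f$ with mean zero satisfies
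\begin{equation}\label{eq:wpi}
\|f\|_2^2\le C\,\cE(f)+\frac{C\kappa R^2}{n\sigma^2}\|f\|_\infty^2 .
\end{equation}
We normalize $\|f\|_2=1$, and put $D_1^2=\EE\,\Var_{\nu_y}(f)$.

\subsection{The redraw move}

\begin{lem}\label{lem:redraw}
We have $D_1^2\le4\cE_1(f)+C\|f\|_\infty^2/n$.
\end{lem}

\noindent\textit{Proof.}
Condition on $y$ and the frame, and work on $\cA$.
Let $\Xi=S^2(I+\sigma^2H)-I=\sigma^2S^2(H-H_*)$, so that $\|\Xi\|\le n^{-4}$.
In the coordinates $z$, the proposal is
\[
v'=w+\Xi(v-w),\qquad w'=v+\Xi(v-w).
\]
By Lemma~\ref{lem:frame}(ii), $|z|\le R$ except with probability $C/n$.
In that case $|v'|^2+|w'|^2\le|z|^2+1$, and the acceptance probability is at least $\frac12\min\{1,\rho_*(v')/\rho_*(v)\}$.
Given $v$ with $|v|\le R$, the distribution of $v'$ is $\cN(\Xi v,(I-\Xi)^2)$.
By Pinsker's inequality, its total variation distance from $\gamma$ is at most $C(|\Xi v|+\|\Xi\|_F)\le C/n$.

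Up to an error $C\|f\|_\infty^2/n$, the conditional contribution to $\cE_1(f)$ is therefore at least
\[
\frac14\iint\{f(v)-f(v')\}^2\min\{\rho_*(v),\rho_*(v')\}\,\gamma(\dif v)\gamma(\dif v').
\]
Where both ratios are at most $2$, their minimum is at least half their product.
By Lemma~\ref{lem:frame}(ii), the display is at least $\frac14\Var_\nu(f)-C\|f\|_\infty^2/n$.
Averaging and using $\PP(\cA^c)\le C/n$ completes the proof. \hfill$\square$

\subsection{A test function}

Let $\cL=\Delta-\nabla U^\T\nabla$.
This operator is essentially self-adjoint on $C_c^\infty(\mathbb R^d)\subset L^2(\mu)$, and the kernel of its closure consists of the constants (Bakry et al., 2014, Chapter 3).
Hence $\cL C_c^\infty$ is dense among functions with mean zero.
Choose $\psi\in C_c^\infty$ such that $\tilde f=-\cL\psi$ satisfies $\|\tilde f\|_2=1$ and $\langle f,\tilde f\rangle\ge0.9$.
Bochner's identity, which follows from integration by parts, and the Poincar\'e inequality give
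\begin{equation}\label{eq:bochner}
\EE_\mu\|\nabla^2\psi\|_F^2+\EE_\mu(\nabla\psi^\T\nabla^2U\,\nabla\psi)=1,\qquad \EE_\mu|\nabla\psi|^2\le\kappa .
\end{equation}
Define $a=a(y)=\EE_{\nu_y}\nabla\psi$.
Below, $(x,y)$ has its stationary joint distribution.
By (\ref{eq:nu}), $\EE|\nabla\psi(x)-a|^2\le\sigma^2\EE\|\nabla^2\psi\|_F^2$.
Together with (\ref{eq:bochner}) and $(\nabla^2U)^2\le\nabla^2U\le I$, this gives
\begin{equation}\label{eq:a}
\EE|a|^2\le\kappa,\qquad \EE|\nabla^2U(x)\,a|^2\le2 .
\end{equation}

\begin{lem}\label{lem:decomp}
There is a function $r(x,y)$ with $\EE(r\mid y)=0$ and $\|r\|_2\le3$ such that
\[
\sigma^{-1}(y-x)^\T\nabla\psi(x)=\sigma\{\tilde f(x)+r(x,y)\}-\sigma^{-1}a^\T(x-\bar x).
\]
\end{lem}

\noindent\textit{Proof.}
The analogue of $\cL$ for $\nu_y$ is $\cL_y=\cL+\sigma^{-2}(y-x)^\T\nabla$.
The left side equals $\sigma(\tilde f+\cL_y\psi)$.
Write $\psi=\psi_y+a^\T x$.
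Because $\cL_y(a^\T x)$ has mean zero under $\nu_y$,
\[
\cL_y(a^\T x)=-a^\T(\nabla U-\EE_\nu\nabla U)-\sigma^{-2}a^\T(x-\bar x).
\]
The identity thus holds with $r=\cL_y\psi_y-a^\T(\nabla U-\EE_\nu\nabla U)$, which has conditional mean zero.

Bochner's identity for $\nu_y$ applies to $\psi_y$, because $\psi_y$ is linear outside a compact set and $\nu_y$ has Gaussian tails.
With $\EE_\nu\nabla\psi_y=0$ and (\ref{eq:nu}), it gives
\[
\EE_\nu(\cL_y\psi_y)^2\le\EE_\nu\|\nabla^2\psi\|_F^2+(1+\sigma^{-2})\EE_\nu|\nabla\psi_y|^2\le(2+\sigma^2)\,\EE_\nu\|\nabla^2\psi\|_F^2 .
\]
Also, $\Var_\nu(a^\T\nabla U)\le\sigma^2\EE_\nu|\nabla^2U\,a|^2$.
Averaging over $y$ and using (\ref{eq:bochner}) and (\ref{eq:a}), we obtain $\|r\|_2\le\sqrt{2+\sigma^2}+\sqrt2\sigma\le3$. \hfill$\square$

\vspace{.1in}
Let $(x_t,u_t)$, $0\le t\le N$, be a stationary trajectory of Algorithm 1, and let $y_t=x_t+\sigma u_t$.
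Both $(x_t,y_t)$ and $(x_{t+1},y_t)$ have the distribution of $(x,y)$.
Define
\[
V_t=u_t^\T\nabla\psi(x_t),\qquad
\eta_t=\frac{a(y_t)^\T\{x_t+x_{t+1}-2\bar x(y_t)\}}{\sigma},\qquad
\bar f=\frac1{N+1}\sum_{t=0}^Nf(x_t).
\]
We have $u_t=(y_t-x_t)/\sigma$ and $-u_{t+1}=(y_t-x_{t+1})/\sigma$.
Applying Lemma~\ref{lem:decomp} twice therefore gives
\begin{equation}\label{eq:telescope}
V_t-V_{t+1}=\sigma\sum_{i\in\{t,t+1\}}\{\tilde f(x_i)+r(x_i,y_t)\}-\eta_t .
\end{equation}
The term $\eta_t$ would vanish if $x_{t+1}$ were the exact reflection of $x_t$ about the conditional mean.

\subsection{The effect of reflections and rejections}

\begin{lem}\label{lem:eta}
We have
\[
\Big|\EE\Big(\bar f\sum_{t=0}^{N-1}\eta_t\Big)\Big|\le C\sigma N^{1/2}\kappa^{1/4}+CN\sigma^2+CN\|f\|_\infty(\kappa R^2/n)^{1/2}.
\]
\end{lem}

\noindent\textit{Proof.}
Consider one iteration from $x$ to $x'$, and omit the index $t$. Write
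\[
\eta=\zeta+2\beta,\qquad \zeta=a^\T(x+x'-2m)/\sigma,\qquad \beta=a^\T(m-\bar x)/\sigma .
\]
Define a function of $y$ and the frame by
\[
\Theta^2=\EE_\nu(a^\T S\nabla_v\varphi)^2+\EE_\nu(a^\T S\nabla_v\varphi_*)^2 .
\]

\emph{Step 1: the size of $\Theta$.}
We have $a^\T S\nabla_v\varphi=\sigma\{G(x)-G(\tilde x)\}$, where $G(x)=(S^2a)^\T\{\nabla U(x)-Hx\}$.
The function $G$ depends on $y$ and $\hat x$, but not on $\tilde x$.
By (\ref{eq:Hstar}) and commutativity,
\[
|\nabla G(x)|\le|\nabla^2U(x)a|+|(I-S^2)a|+|HS^2a|\le|\nabla^2U(x)a|+2|Ha| .
\]
The same bound holds for $\varphi_*$, because $|H_*S^2a|\le|Ha|$.
By Lemma~\ref{lem:frame}(i), at the price of a factor $4$ we may take $x$, $\tilde x$ and $\hat x$ to be independent draws from $\nu$.
The matrix $H$ is either $0$ or $\nabla^2U(\hat x)$.
Thus (\ref{eq:nu}) and (\ref{eq:a}) give
\begin{equation}\label{eq:Theta}
\EE(\Theta^2\one_\cA)\le C\sigma^4\,\EE|\nabla^2U(x)a|^2\le C\sigma^4 .
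\end{equation}

\emph{Step 2: the center.}
Integration by parts gives $\EE_\nu(v+\nabla_v\varphi_*)=0$.
Hence $\beta=-a^\T S\,\EE_\nu v=\EE_\nu(a^\T S\nabla_v\varphi_*)$.
By (\ref{eq:Theta}), $\|\beta\one_\cG\|_2\le C\sigma^2$.

\emph{Step 3: reflections.}
On acceptance, $\zeta=0$.
On reflection with index $j$, it follows from (\ref{eq:reflect}) that $x+x'-2m=-2\sigma\sin(\tau_j)(e_j^\T w_{\tau_j})Se_j$.
In that case $|\zeta|\le2|e_j^\T w_{\tau_j}|\,|a^\T Se_j|$.
Let $\mathcal H$ be the $\sigma$-field generated by the past of the chain, $y$, the frame and $z$.
By Lemma~\ref{lem:step}(ii), for $i=1,2$,
\[
\EE(|\zeta|^i\one_\cG\mid\mathcal H)\le C\one_{\cG_0}\left\{\frac{|a|^{i-1}}n\sum_{j=1}^n|e_j^\T w_{\tau_j}|^{i+1}\,|a^\T S\nabla_v\varphi(v_{\tau_j})|+\frac{R^{2+i}|a|^i}{n}\right\}.
\]
By Lemma~\ref{lem:step}(i) and rotation invariance, the conditional distribution of $(v_{\tau_j},w_{\tau_j})$ given $y$ and the frame, restricted to $\cG_0$, is at most $2\,\nu\otimes\cN(0,I)$.
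Under $\nu\otimes\cN(0,I)$, the variable $e_j^\T w_{\tau_j}$ is standard normal or zero given $v_{\tau_j}$.
Using the Cauchy--Schwarz inequality with (\ref{eq:n-larger}), (\ref{eq:a}) and (\ref{eq:Theta}), we obtain
\begin{align*}
\|\EE(\zeta\one_\cG\mid\mathcal H)\|_2&\le C\|\Theta\one_\cA\|_2+CR^3\sqrt\kappa/n\le C\sigma^2,\\
\EE(\zeta^2\one_\cG)&\le C\,\EE(|a|\Theta\one_\cA)+CR^4\kappa/n\le C\sigma^2\sqrt\kappa .
\end{align*}

\emph{Step 4: summation.}
Decompose
\[
\eta=\{\zeta\one_\cG-\EE(\zeta\one_\cG\mid\mathcal H)\}+\{\EE(\zeta\one_\cG\mid\mathcal H)+2\beta\one_\cG\}+\eta\one_{\cG^c}.
\]
Over successive iterations, the first terms are martingale differences.
Their sum has $L^2$ norm at most $C\sigma N^{1/2}\kappa^{1/4}$.
Each second term has $L^2$ norm at most $C\sigma^2$.
By (\ref{eq:nu}) and (\ref{eq:a}), $\|\eta\|_2\le2\sqrt\kappa$.
With (\ref{eq:G}), each third term therefore has $L^1$ norm at most $C(\kappa R^2/n)^{1/2}$.
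The lemma follows from $\|\bar f\|_2\le1$ and $|\bar f|\le\|f\|_\infty$. \hfill$\square$

\subsection{Completion of the proof}

By the choice of the trajectory length and stationarity, $\langle f,P_2f\rangle=\EE\bar f^2$.
Hence $P_2$ is positive semi-definite, and
\[
D_2^2:=\frac1{N+1}\sum_{t=0}^N\|f(x_t)-\bar f\|_2^2=1-\EE\bar f^2=\cE_2(f).
\]
Because $\EE(r\mid y)=0$, we have $\EE[f(x)\{\tilde f(x)+r(x,y)\}]\ge0.9-3D_1$.
Also, $\|\tilde f+r\|_2\le4$.
For $i\in\{t,t+1\}$, it follows that
\[
\EE[\bar f\{\tilde f(x_i)+r(x_i,y_t)\}]\ge0.9-3D_1-4\|f(x_i)-\bar f\|_2 .
\]
The sum of these $2N$ lower bounds is at least $N(1.8-6D_1-16D_2)$.

Multiply (\ref{eq:telescope}) by $\bar f$, sum over $t<N$, and take expectations.
The left side is $\EE\{\bar f(V_0-V_N)\}$, which is at most $2\sqrt\kappa$ because $\EE V_t^2=\EE_\mu|\nabla\psi|^2\le\kappa$.
Dividing by $N\sigma$ and using Lemma~\ref{lem:eta} gives
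\[
1.8\le6D_1+16D_2+\frac{2\sqrt\kappa}{N\sigma}+\frac{C\kappa^{1/4}}{N^{1/2}}+C\sigma+C\|f\|_\infty\Big(\frac{\kappa R^2}{n\sigma^2}\Big)^{1/2}.
\]
Because $N\ge4\sqrt\kappa/\sigma$, the third term on the right is at most $0.5$.
The next two terms add up to at most $C\sqrt\sigma$, which is at most $0.3$ if $c$ is small. Thus
\[
1\le6D_1+16D_2+C\|f\|_\infty\{\kappa R^2/(n\sigma^2)\}^{1/2}.
\]
Squaring and applying Lemma~\ref{lem:redraw} proves (\ref{eq:wpi}).

Now let $f_s=\mu_s/\mu-1$.
By Proposition~\ref{prop:cycle}, $f_s=P^sf_0$, and so $\|f_s\|_\infty\le B$.
Because $P_2\ge0$, we have $P\ge-I/2$ and hence $I-P^2\ge(I-P)/2$.
By (\ref{eq:wpi}),
\[
\|f_{s+1}\|_2^2\le\|f_s\|_2^2-\tfrac12\cE(f_s)\le(1-1/C)\|f_s\|_2^2+\frac{C\kappa R^2}{n\sigma^2}B^2 .
\]
Iterating this inequality proves Theorem~\ref{thm:mix}, because $\chi^2(\mu_s\|\mu)=\|f_s\|_2^2$.

\subsection{Proof of Corollary~\ref{cor:cost}}

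Return to general $L$. The largest step size allowed by (\ref{eq:step}) satisfies
\[
\frac1{L\sigma^2}\le Ck(d+k)^{1/2}\ \text{ for BAMS-1},\qquad
\frac1{L\sigma^2}\le C\Big\{1+\frac{\kappa_H}{\kappa}k^{4/3}(d+k)^{1/3}\Big\}\ \text{ for BAMS-2}.
\]
The second term in the bound of Theorem~\ref{thm:mix} is then at most $CB^2(\kappa+\kappa_H)(d+k)^42^{-k}$.
This is at most $\varepsilon^2/2$ for the stated $k$.
The first term is at most $\varepsilon^2/2$ for the stated $s$.
Each cycle consists of one redraw move or at most $N\le5\{\kappa/(L\sigma^2)\}^{1/2}$ iterations, which gives the stated counts.

\end{document}
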